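# On Estimating the Value of Dense Graphical Models with Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of a dense graphical model can be estimated by reading a number of factors that does not grow with the number of variables. We determine this number as a function of both the accuracy $\epsilon$ and the number of states $k$. For models of any fixed order and every $k\ge16$, it is $\Theta(\epsilon^{-4}\log^3k)$, with no hidden logarithms. The upper bound holds for all $k\ge2$, is attained non-adaptively, and extends to the free energy at every temperature. The lower bound holds for adaptive algorithms. Its construction also shows that, under Gap-ETH, the known running time $M^{O(\epsilon^{-2}\log M)}$ for bipartite models of size $M$ has the optimal exponent.

## 1 Introduction

Two basic inference tasks for a graphical model are to compute the score of the best assignment (the MAP value) and the log-partition function (the free energy). The first includes Max-Cut, clustering from pairwise similarities, and constraint satisfaction. For dense models, both quantities can be estimated from a small random part of the model (Goldreich et al., 1998; Alon et al., 2003; Jain et al., 2018).

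The size of that part has been studied mostly for a constant number of states. Recent work shows that $O(\epsilon^{-2})$ sampled variables suffice in this case (Bender and Krauthgamer, 2026; Bei and Wu, 2026). For Max-Cut, non-adaptive algorithms need $\Theta(\epsilon^{-4})$ queries (He, 2026). In many models, however, a variable ranges over a vocabulary, a discretized space or a set of permutations. How many factors must be read when the number of states $k$ is large?

A natural guess is that about $\log k$ variables determine the value, so that $\log^2k$ pairwise factors are enough. We show that the answer is cubic in $\log k$, and that this cost multiplies the full cost $\epsilon^{-4}$ of accuracy.

### 1.1 Summary of Contributions

**Generalization up to a constant factor:** An assignment exerts a field on each variable. We show that, uniformly over assignments, the $L_p$ norm of this field is at most a constant times its empirical norm plus $O(\epsilon)$. This holds for $p\le3/2$ with $\epsilon^{-2}\log^2k$ samples (Section 3).

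**An algorithm with optimal query complexity:** We enumerate the labelings of a subsample and discard those that overfit. The test for overfitting examines many variables coarsely and few variables accurately. Its cost is a geometric series with sum $O(\epsilon^{-4}\log^3k)$ (Section 4).

**A matching lower bound:** We encode $\Omega(\epsilon^{-2}\log^2k)$ linear equations in one model, and hide each right-hand side behind $\Omega(\epsilon^{-2}\log k)$ queries. The two parts are added in the score, so both can work at the same accuracy $\epsilon$ (Section 5).

**Optimal running time:** For bipartite pairwise models, also called free games, the same encoding gives a tight running-time exponent under Gap-ETH (Section 5).

### 1.2 Related Work

Goldreich et al. (1998) estimated Max-Cut with $\mathrm{poly}(1/\epsilon)$ queries. Alon et al. (2003) showed that $\tilde O(\epsilon^{-4})$ variables suffice for Boolean constraint satisfaction; see also Rudelson and Vershynin (2007) and Mathieu and Schudy (2008). Jain et al. (2018) proved a polynomial bound for the free energy. The optimal number of variables, $O(\epsilon^{-2})$, was obtained for Max-Cut by Bender and Krauthgamer (2026), and for fixed order and alphabet by Bei and Wu (2026).

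The closest result on queries is that of He (2026), who proves the tight non-adaptive bound for Max-Cut and a cubic lower bound in $1/\epsilon$ for adaptive algorithms. Our adaptive bound is quartic, although it needs $16$ states.

For large alphabets, Barak et al. (2011, Theorem 4.1 of the arXiv version) state that $\epsilon^{-O(1)}\log k$ random variables preserve the expected optimum. At constant accuracy this would give a pairwise estimator with $O(\log^2k)$ queries, which Theorem 5.2 rules out. The dependence on $k$ in that statement therefore cannot hold as written. This does not affect fixed alphabets.

For free games of size $M$, Aaronson et al. (2014) give an algorithm with running time $M^{O(\epsilon^{-2}\log M)}$ and a lower bound $M^{\tilde\Omega(\epsilon^{-1}\log M)}$ under ETH. They leave open the correct power of $\epsilon$.

We use several known techniques. Enumerating the labelings of a subsample, and checking them on further points that each take their best label, goes back to Goldreich et al. (1998). Ghosh et al. (2022) use this scheme for mixtures of regressions. Our test combines multilevel Monte Carlo (Giles, 2008) with chained robust mean estimates (Bartl and Mendelson, 2025). Our encoding combines the square-root block layout of Aaronson and Wigderson (2009) with sparse superposition codes (Joseph and Barron, 2012). Sparse linear systems were used for query lower bounds by Bogdanov et al. (2002).

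## 2 Problem Formulation

**Definition 2.1.** A model of order $r\ge2$ has variables $V=[n]$, states $[k]$, and a factor $W_{\mathbf x}:[k]^r\to[-1,1]$ for each $\mathbf x\in V^r$. Factors are invariant under simultaneous permutation of variables and states, and vanish if $\mathbf x$ repeats a variable. Put

$$\mathrm{val}(\mathbf a)=\frac1{n^r}\sum_{\mathbf x}W_{\mathbf x}(a_{x_1},\dots,a_{x_r}),\qquad \mathrm{OPT}=\max_{\mathbf a\in[k]^n}\mathrm{val}(\mathbf a),\qquad F_\beta=\frac1{\beta n}\ln\sum_{\mathbf a}e^{\beta n\,\mathrm{val}(\mathbf a)}.$$

A query names $\mathbf x$ and returns the whole table $W_{\mathbf x}$. Let $Q_r(k,\epsilon)$ be the least number of queries with which, for every $n$, a randomized adaptive algorithm estimates OPT within $\epsilon$ with probability at least $2/3$. The letter $C$ denotes an absolute constant that may change from line to line.

**Fields.** We view $W$ as a kernel between two sides. The first has points $x\in V$ with labels $a\in[k]$. The second has points $y\in V^{r-1}$ with labels $b\in[k]^{r-1}$. Set $L=\ln(2k^{r-1})$. For signed measures $\nu$ and $\tau$ on the labeled points of the two sides, write

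$$\langle\nu,\tau\rangle=\sum W_{(x,y)}(a,b)\,\nu(x,a)\,\tau(y,b).$$

Their *fields* are $h_\nu(y,b)=\langle\nu,e_{y,b}\rangle$ and $h_\tau(x,a)=\langle e_{x,a},\tau\rangle$, where $e$ denotes a point mass. For a field $h$, let $|h|(z)$ be its largest absolute value over the labels of the point $z$. Let $\|h\|_{p,\rho}$ be the $L_p(\rho)$ norm of $|h|$. A list $U$ of points has empirical distribution $\pi_U$, and we abbreviate $\|h\|_{p,\pi_U}$ to $\|h\|_{p,U}$.

**Labelings.** A *labeling* of $U=(u_1,\dots,u_q)$ gives each entry a label $a_i$, and is viewed as the measure $\frac1q\sum_ie_{u_i,a_i}$. A *signed labeling* also gives each term a sign. For a distribution $\pi$ on the points of one side, put

$$\mathcal M(\pi)=\Big\{\nu:\ \sum_a|\nu(z,a)|\le\pi(z)\text{ for every }z\Big\}.$$

We extend the objective to measures by $\mathrm{val}(\nu)=\langle\nu,\nu^{\otimes(r-1)}\rangle$. Let $\mathcal K$ be the convex hull of the labelings of $V$. Rounding the variables independently shows that $\max_{\nu\in\mathcal K}\mathrm{val}(\nu)=\mathrm{OPT}$. Finally, the *best-response value* of $\tau$ is

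$$\Phi(\tau)=\max_{\nu\in\mathcal K}\langle\nu,\tau\rangle=\frac1n\sum_{x}\max_ah_\tau(x,a).$$

## 3 Generalization guarantees for fields

Our first result says that a field which is small on a sample is small on the population.

**Theorem 3.1.** *Let $\pi$ and $\rho$ be distributions on the points of opposite sides, and let $p\in[1,3/2]$. Let $U$ consist of $q$ independent draws from $\rho$. With probability at least $0.99$,*

$$\|h_\nu\|_{p,\rho}\le C\big(\|h_\nu\|_{p,U}+L/\sqrt q\big)\qquad\text{for all }\nu\in\mathcal M(\pi).$$

The proof is in Appendix A. The class has metric entropy $O(L^2/\theta^2)$ at scale $\theta$, so ordinary chaining would lose a factor $\log q$. Allowing a constant in front of the empirical norm, with $p<2$, makes the contributions of the scales summable.

## 4 An algorithm with optimal query complexity

For a list $S$ of variables, define a distribution on $V^{r-1}$ by

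$$\Pi=\frac1r\sum_{i=0}^{r-1}\pi_S^{\otimes i}\otimes\pi_V^{\otimes(r-1-i)}.$$

The algorithm draws a list $Y=(y_1,\dots,y_q)$ from $\Pi$. A *probe of width $t$* at a variable $x$ picks $t$ independent uniform positions $i\in[q]$ and queries the factors $(x,y_i)$. For every signed labeling $\tau$ of $Y$, it yields an estimate $\hat h_\tau(x,\cdot)$, namely the field of the average of the $t$ selected terms of $\tau$. Different probes are independent.

With absolute constants $C_0,C_1,C_2$ fixed in the proof, put

$$\delta=\frac{\epsilon}{C_0r},\qquad q=\Big\lceil\frac{L^2}{\delta^2}\Big\rceil,\qquad t_j=\Big\lceil\frac{L}{4^j\delta^2}\Big\rceil,\qquad g_j=\Big\lceil\frac{C_1q}{4^j}\Big\rceil,\qquad j^*=\Big\lceil\log_2\frac1\delta\Big\rceil.$$

**Algorithm 1: Subsampling with multilevel validation.** Here $\sigma$ ranges over labelings of $S$, and $\tau$ over signed labelings of $Y$.

1. Draw independent lists $S$ and $X$, each of $q$ i.i.d. uniform variables. Draw $Y$ as $q$ i.i.d. samples from $\Pi$.
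2. Query $qt_0$ independent uniform $r$-tuples of entries of $S$. Let $\widehat{\mathrm{val}}(\sigma)$ be their average score under $\sigma$.
3. Probe every entry of $S$ and of $X$ with width $t_0$. Let $\widehat{\langle\sigma,\tau\rangle}$ be the average of $\hat h_\tau$ over the entries of $S$ labeled by $\sigma$. Let $\hat d(\tau,\tau')=\|\hat h_\tau-\hat h_{\tau'}\|_{2,X}$.
4. For $0\le j\le j^*$, choose a maximal set $N_j$ of signed labelings with pairwise $\hat d$-distances above $24\cdot2^j\delta$. Given $\tau$, let $\tau_0$ be its nearest point in $N_0$, and let $\tau_{j+1}$ be the point of $N_{j+1}$ nearest to $\tau_j$. Break ties in a fixed order.
5. For $0\le j\le j^*$, make $g_j$ groups of $12^j$ probes of width $t_j$, each at a fresh uniform variable $x$. For each probe and each $\tau_j\in N_j$, compute
$$Z=\max_a\hat h_{\tau_j}(x,a)-\max_a\hat h'_{\tau_{j+1}}(x,a),$$
where $\hat h'$ uses only the first $t_{j+1}$ positions. Omit the second term when $j=j^*$. Let $\hat\Delta_j(\tau_j)$ be the median of the group means of $Z$, and put $\hat\Phi(\tau)=\sum_j\hat\Delta_j(\tau_j)$.
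6. Call $\sigma$ *valid* if $\widehat{\langle\sigma,\tau\rangle}\le\hat\Phi(\tau)+C_2\delta$ for all $\tau$. Return the largest $\widehat{\mathrm{val}}(\sigma)$ over valid $\sigma$, or $0$ if there is none.

**Theorem 4.1.** *For all $n$, all $r,k\ge2$ and all $\epsilon\in(0,1)$, Algorithm 1 makes $O(r^7\epsilon^{-4}\log^3k)$ non-adaptive queries. With probability at least $0.9$, its output is within $\epsilon$ of OPT.*

*Proof Sketch:* The restriction of an optimal assignment is valid. Conversely, minimax duality shows that a valid $\sigma$ has nearly the same field on $Y$ as some $\nu\in\mathcal K$. Theorem 3.1 transfers this to $\Pi$, which forces $\mathrm{val}(\sigma)\approx\mathrm{val}(\nu)$. In the estimate of $\Phi$, level $j$ contributes error $O(\delta(2/12^{1/3})^j)$ and takes a share $O((3/4)^j)$ of the queries. Both series converge. The full proof is in Appendix B.

**Corollary 4.2.** *Let $\beta>0$, and let $n$ be sufficiently large in terms of $r,k,\beta,\epsilon$. Then $O_r(\epsilon^{-4}\log^3k)$ non-adaptive queries estimate $F_\beta$ within $\epsilon$ with probability at least $0.9$.*

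## 5 Lower bounds

### 5.1 Encoding a constraint system

Consider a system of constraints on $D=\ell^2J$ bits. Each constraint has three slots, each reading one bit, and every bit occurs in the same number of slots. Split the bits into blocks of length $\ell$, indexed by $(i,j)\in[\ell]\times[J]$. Let $\xi_{j,m}(y)$, for $j\in[J]$ and $m\in\{0,1\}^\ell$, be $w$-wise independent uniform signs on a finite uniform sample space $\Omega$.

We define a game between two players.

- Alice receives a uniform constraint $x$, whose slots lie in blocks $(i_s,j_s)$ for $s=1,2,3$. She answers with proposed contents $\mathbf m=(m_1,m_2,m_3)$ of these blocks. Her answer is *legal* if the three bits read from it satisfy $x$.
- Bob independently receives a uniform $y\in\Omega$ and answers with $b\in\{\pm1\}^\ell$.

Their payoff is

$$G_{xy}(\mathbf m,b)=\frac13\sum_{s=1}^3\xi_{j_s,m_s}(y)\,b_{i_s}.$$

**Lemma 5.1.** *Let $\gamma\in(0,1]$, $\eta=(\gamma/12)^3/16$ and $\mu=\sqrt{2/(\pi J)}$. There are $w$ and $J_0$, depending only on $\gamma$, such that the following hold for all $J\ge J_0$ and $\ell\ge1$.*

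*(a) All strategies have expected payoff at most $(1+\eta)\mu$.*

*(b) If the system is satisfiable, some strategies with only legal answers have expected payoff at least $(1-\eta)\mu$.*

*(c) Suppose every assignment violates at least a fraction $\gamma$ of the constraints. Then all strategies with at most a fraction $\gamma/2$ of illegal answers have expected payoff at most $(1-3\eta)\mu$.*

### 5.2 Queries and running time

**Theorem 5.2.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $r\ge2$, $k\ge16$ and $\epsilon\le\epsilon_0$,*

$$Q_r(k,\epsilon)\ge c\,r^{-2}\epsilon^{-4}\log^3k.$$

*Hence $Q_r(k,\epsilon)=\Theta_r(\epsilon^{-4}\log^3k)$ in this range.*

*Proof Sketch:* We encode a linear system whose satisfiability cannot be decided without reading $\Omega(D)$ right-hand sides. Each right-hand side is stored in a secret key of $\ell+1$ bits. A noisy bonus of mean $20\mu$ rewards Alice for naming that key, which is enough to make most of her answers legal. Learning a right-hand side takes $\Omega(\ell/\mu^2)$ queries, so the total is $\Omega(\ell^3J^2)$. The full proof is in Appendix C.

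**Remark 5.3.** Since $0\le F_\beta-\mathrm{OPT}\le(\ln k)/\beta$, Corollary 4.2 is tight for $k\ge16$, $\epsilon\le\epsilon_0/2$ and $\beta\ge(\ln k)/\epsilon$.

For running time we use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), in the bounded-occurrence form given by standard linear-size reductions (Feige, 1998). It concerns formulas on $D$ variables with three literals per clause and five occurrences per variable. It asserts that, for some $\gamma,c_1>0$, no $O(2^{c_1D})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

**Corollary 5.4.** *Under Gap-ETH there is $c>0$ with the following property. For every fixed $\epsilon\le c$, no algorithm estimates OPT within $\epsilon$ on bipartite pairwise models of description length $M$ in time $O(M^{c\epsilon^{-2}\log M})$.*

## 6 Conclusion

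For every fixed order and $k\ge16$, estimating the value of a dense model takes $\Theta(\epsilon^{-4}\log^3k)$ queries, and adaptivity saves at most a constant factor. Our lower bound does not cover $k<16$, and we do not determine the dependence on $r$. Algorithm 1 enumerates $\exp(O_r(\epsilon^{-2}\log^3k))$ labelings. It would be interesting to attain the same query bound in time $\exp(O_r(\epsilon^{-2}\log^2k))$.

# Appendix

## A Proof of Theorem 3.1

Let $\hat\nu$ be an average of $t$ independent signed point masses on one side, with mean $\nu$. For a fixed point $z$ of the other side, Hoeffding's inequality and a union bound over labels give

$$\Pr\big(|h_{\hat\nu}-h_\nu|(z)>\theta\big)\le e^{L-t\theta^2/2}.\tag{1}$$

Thus $\frac t2|h_{\hat\nu}-h_\nu|(z)^2$ is stochastically dominated by $L$ plus a standard exponential variable. Since $L>1$,

$$\big(\mathbb E\,|h_{\hat\nu}-h_\nu|(z)^{14}\big)^{1/14}\le C\sqrt{L/t}.\tag{2}$$

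We first bound packing numbers by Maurey's sampling argument.

**Lemma A.1.** *For any $\pi$, $\rho$ and $\theta>0$, a set $N\subseteq\mathcal M(\pi)$ whose fields have pairwise $\|\cdot\|_{14,\rho}$-distances above $\theta$ satisfies $\ln|N|\le CL^2/\theta^2$.*

*Proof.* We may take $N$ finite. Fields are bounded by $1$, so $|N|\le1$ when $\theta\ge2$. Otherwise let $t=\lceil CL/\theta^2\rceil$, and draw $t$ independent points from $\pi$, shared by all $\nu\in N$.

For each $\nu$, give a drawn point $z$ the label $a$ and the sign of $\nu(z,a)$ with probability $|\nu(z,a)|/\pi(z)$. With the remaining probability, give it a fixed label and a fair sign. The resulting signed labeling $\hat\nu$ has mean $\nu$. By (2) and Markov's inequality, $\|h_{\hat\nu}-h_\nu\|_{14,\rho}\le\theta/2$ with probability at least $1/2$.

For some outcome this holds for at least half of $N$. These elements have distinct $\hat\nu$, and there are at most $e^{Lt}$ signed labelings of the drawn points. Hence $|N|\le2e^{Lt}$. ∎

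*Proof of Theorem 3.1.* Put $\delta_0=L/\sqrt q$, and let $U'$ be an independent copy of $U$. Define

$$\Gamma(\theta)=\sup_{\nu\in\mathcal M(\pi)}\Big[\pi_{U'}(|h_\nu|>3\theta)-2\pi_U(|h_\nu|>\theta)\Big]\in[0,1].$$

Condition on the unordered pairs $\{u_i,u_i'\}$, which fixes $\bar\rho=(\pi_U+\pi_{U'})/2$. By Lemma A.1, for any $s>0$ the fields have an $s$-net $N$ in $\|\cdot\|_{14,\bar\rho}$ with $\ln|N|\le CL^2/s^2$. If $g\in N$ approximates $h_\nu$, then $\bar\rho(|h_\nu-g|>\theta)\le(s/\theta)^{14}$. Therefore

$$\Gamma(\theta)\le\max_{g\in N}\Big[\pi_{U'}(|g|>2\theta)-2\pi_U(|g|>2\theta)\Big]+4(s/\theta)^{14}.$$

For fixed $g$, the bracket is an average of $q$ independent terms $\chi_i$. Each is identically $0$, identically $-1$, or uniform on $\{1,-2\}$. In all three cases $\mathbb Ee^{\chi_i/3}\le1$. The expected maximum is thus at most $3\ln|N|/q\le C\delta_0^2/s^2$. Taking $s=\delta_0^{1/8}\theta^{7/8}$ gives

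$$\mathbb E\,\Gamma(\theta)\le C\min\{1,(\delta_0/\theta)^{7/4}\}.$$

Integrate against $p\theta^{p-1}d\theta$ and apply Jensen's inequality over $U'$. Since $p\le3/2$,

$$\mathbb E\sup_\nu\Big[3^{-p}\|h_\nu\|_{p,\rho}^p-2\|h_\nu\|_{p,U}^p\Big]\le\int_0^\infty p\theta^{p-1}\,\mathbb E\,\Gamma(\theta)\,d\theta\le C\delta_0^p.$$

The supremum is nonnegative because $0\in\mathcal M(\pi)$. Markov's inequality completes the proof. ∎

## B Proofs from Section 4

We begin with the estimates of Steps 2 and 3.

**Lemma B.1.** *With probability at least $0.97$, for all $\sigma$ and $\tau$,*

$$|\widehat{\mathrm{val}}(\sigma)-\mathrm{val}(\sigma)|\le4\delta,\qquad\|\hat h_\tau-h_\tau\|_{2,S}\le6\delta,\qquad\|\hat h_\tau-h_\tau\|_{2,X}\le6\delta.$$

*In particular, $|\widehat{\langle\sigma,\tau\rangle}-\langle\sigma,\tau\rangle|\le6\delta$.*

*Proof.* Condition on the three lists. There are at most $e^{qL}$ choices of $\sigma$, and at most $e^{qL}$ of $\tau$. By Hoeffding's inequality, the first bound fails for a given $\sigma$ with probability at most $2e^{-8qL}$.

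Fix $\tau$. By (1), $\frac{qt_0}2\|\hat h_\tau-h_\tau\|_{2,S}^2$ is dominated by $qL$ plus a sum of $q$ independent standard exponentials. That sum exceeds $2q(L+6)$ with probability at most $2^qe^{-q(L+6)}$. Outside this event, the squared norm is at most $(6L+24)/t_0\le30\delta^2$. The same holds for $X$. A union bound finishes the proof. ∎

Next we show that Step 5 estimates every best-response value.

**Lemma B.2.** *If $C_1$ is large enough, then with probability at least $0.95$ the bounds of Lemma B.1 hold and $|\hat\Phi(\tau)-\Phi(\tau)|\le C\delta$ for all $\tau$.*

*Proof.* The list $X$ is independent of $Y$, and $(\tau-\tau')/2\in\mathcal M(\pi_Y)$. Apply Theorem 3.1 with $\pi=\pi_Y$, $\rho=\pi_V$, $U=X$ and $p=3/2$. Together with Lemma B.1, this shows that with probability at least $0.96$, for all $\tau,\tau'$,

$$\big|\hat d(\tau,\tau')-\|h_\tau-h_{\tau'}\|_{2,X}\big|\le12\delta,\qquad\|h_\tau-h_{\tau'}\|_{3/2,V}\le C\big(\hat d(\tau,\tau')+\delta\big).\tag{3}$$

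Condition on such an outcome of Steps 1–4. The fields of $N_j$ are more than $12\cdot2^j\delta$ apart in $\|\cdot\|_{2,X}$, and hence in $\|\cdot\|_{14,X}$. Lemma A.1 gives $\ln|N_j|\le Cq/4^j$. Maximality of the nets and (3) give

$$\|h_\tau-h_{\tau_0}\|_{3/2,V}\le C\delta,\qquad\|h_{\tau_j}-h_{\tau_{j+1}}\|_{3/2,V}\le C2^j\delta.\tag{4}$$

Let $\Phi_j(\tau)$ be the mean of $\max_a\hat h_\tau(x,a)$ for a probe of width $t_j$ at a uniform variable, and put $\Phi_{j^*+1}=0$. At level $j$ we have $\mathbb EZ=\Phi_j(\tau_j)-\Phi_{j+1}(\tau_{j+1})$. These means sum to $\Phi_0(\tau_0)$, which is within $C\delta$ of $\Phi(\tau)$ by (2) and (4).

For $j<j^*$, the same two bounds give $\|Z\|_{L_{3/2}}\le C2^j\delta$. This also holds for $j=j^*$, since then $|Z|\le1\le2^{j^*}\delta$. For $m$ independent copies of $Z$, symmetrization gives

$$\mathbb E\Big|\sum_i(Z_i-\mathbb EZ)\Big|^{3/2}\le2^{3/2}\,\mathbb E\Big(\sum_iZ_i^2\Big)^{3/4}\le2^{3/2}m\,\mathbb E|Z|^{3/2}.$$

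Take $m=12^j$. Each group mean is within $C\delta(2/12^{1/3})^j$ of $\mathbb EZ$ with probability at least $3/4$. The median fails to be this close with probability at most $e^{-g_j/8}$.

The point $\tau_{j+1}$ is determined by $\tau_j$, so level $j$ has only $|N_j|$ estimates. Also $q/4^{j^*}\ge1/4$. For large $C_1$, the total failure probability is at most

$$\sum_{j\le j^*}|N_j|e^{-g_j/8}\le\sum_{i\ge0}\exp\big(-(C_1/8-C)4^{i-1}\big)\le0.01.$$

Since $12^{1/3}>2$, the errors sum to $C\delta$. ∎

*Proof of Theorem 4.1.* **Queries.** No query depends on an earlier answer. Since $2^{j^*}\delta<2$, the ceilings cost only constant factors. The number of queries is

$$3qt_0+\sum_{j\le j^*}g_j12^jt_j\le\frac{CL^3}{\delta^4}\sum_{j\ge0}\Big(\frac34\Big)^j=O(r^7\epsilon^{-4}\log^3k),$$

where we used $L\le r\ln k$.

**From fields to values.** Let $\nu\in\mathcal K$. By symmetry of the factors,

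$$\mathrm{val}(\sigma)-\mathrm{val}(\nu)=\sum_{i=0}^{r-1}\big\langle\sigma-\nu,\ \sigma^{\otimes i}\otimes\nu^{\otimes(r-1-i)}\big\rangle.$$

The absolute value of this sum is at most $r\|h_{\sigma-\nu}\|_{1,\Pi}$. Condition on $S$, and apply Theorem 3.1 to $(\sigma-\nu)/2$ with $\pi=(\pi_S+\pi_V)/2$, $\rho=\Pi$, $U=Y$ and $p=1$. With probability at least $0.99$, for all $\sigma$ and $\nu$,

$$|\mathrm{val}(\sigma)-\mathrm{val}(\nu)|\le Cr\big(\|h_{\sigma-\nu}\|_{1,Y}+\delta\big).\tag{5}$$

Note also that $\|h_{\sigma-\nu}\|_{1,Y}=\max_\tau\langle\sigma-\nu,\tau\rangle$.

**An optimal assignment is valid.** Fix an optimal labeling $\nu^*$ of $V$, and let $\sigma^*$ be its restriction to $S$. The tuple $y_1$ uses at most $r-1$ entries of $S$. Replace these entries in $\sigma^*$ by independent copies. The field changes by at most $2(r-1)/q$, and the result is an average of $q$ independent draws from $\nu^*$ that is independent of $y_1$. By (2),

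$$\mathbb E\|h_{\sigma^*-\nu^*}\|_{1,Y}\le C\sqrt{L/q}+2(r-1)/q\le C\delta.$$

So $\|h_{\sigma^*-\nu^*}\|_{1,Y}\le C\delta$ with probability at least $0.99$. From now on, assume this event, (5), and the event of Lemma B.2. They hold together with probability at least $0.93$.

For every $\tau$,

$$\langle\sigma^*,\tau\rangle\le\langle\nu^*,\tau\rangle+C\delta\le\Phi(\tau)+C\delta.$$

Hence $\sigma^*$ is valid once $C_2$ is large enough. By (5), the output is at least $\mathrm{OPT}-Cr\delta$.

**Valid labelings do not overfit.** If $\sigma$ is valid, then $\langle\sigma,\tau\rangle-\Phi(\tau)\le C\delta$ for every signed labeling $\tau$. Any $\bar\tau$ in the convex hull of the signed labelings is the mean of a random signed labeling $\tau$ with independent entries. By (2), $\mathbb E\Phi(\tau)\le\Phi(\bar\tau)+C\sqrt{L/q}$. So the inequality extends to the convex hull, with a larger $C$. The minimax theorem gives

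$$\min_{\nu\in\mathcal K}\|h_{\sigma-\nu}\|_{1,Y}=\min_{\nu\in\mathcal K}\max_{\bar\tau}\langle\sigma-\nu,\bar\tau\rangle=\max_{\bar\tau}\big[\langle\sigma,\bar\tau\rangle-\Phi(\bar\tau)\big]\le C\delta.$$

By (5), $\mathrm{val}(\sigma)\le\mathrm{OPT}+Cr\delta$. The output is therefore within $Cr\delta$ of OPT, and this is at most $\epsilon$ for large $C_0$. ∎

*Proof of Corollary 4.2.* Let $\nu_x$ be the law of the state of $x$ under $\nu$, and let $H$ denote entropy. The mean-field free energy is

$$F_\beta^*=\max_{\nu\in\mathcal K}\Big[\mathrm{val}(\nu)+\frac1{\beta n}\sum_xH(\nu_x)\Big].$$

In our normalization, the mean-field bound of Jain et al. (2019) gives $0\le F_\beta-F^*_\beta\le O_{r,k,\beta}(n^{-1/3})$. It therefore suffices to estimate $F_\beta^*$, which we do by Gumbel perturbation (Hazan and Jaakkola, 2012).

Let $R\in\mathbb R^k$ have independent centered Gumbel coordinates. For a distribution $p$ on $[k]$, the maximum of $R_a+\ln p_a$ has mean zero, and its maximizer has law $p$. Hence $H(p)$ is the largest value of $\mathbb ER_a$ over couplings of $R$ with $a\sim p$.

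Put $u_a=(R_a-\max_{a'}R_{a'})/\beta$. Then $F^*_\beta-(\ln k)/\beta$ is the maximum of $\mathrm{val}(\nu)+\mathbb Eu_a$ over randomized rules $(x,u)\mapsto a$. Here $x$ is uniform and independent of $u$, and $\nu$ is the law of $(x,a)$. Moving mass $\vartheta$ to a state with $u_a=0$ lowers $\mathrm{val}$ by at most $2r\vartheta$. So truncating $u$ below at $-2r$ leaves the maximum unchanged.

Approximate the law of the truncated $u$, in Wasserstein distance, by the uniform law on a long finite list. Make one copy of each variable per list entry. To each factor on distinct copies, add the average of their $r$ terms $u_a$. The new model has factors bounded by $2r+1$, and its optimum tends to $F^*_\beta-(\ln k)/\beta$ as the approximation improves. Each of its queries needs one query to $W$. Rescale it and apply Theorem 4.1. ∎

## C Proofs from Section 5

*Proof of Lemma 5.1.* We first claim that, for large $w$ and $J_0$, every set $I$ of at most $2J$ indices $(j,m)$ satisfies

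$$\Big|\frac1J\,\mathbb E\Big|\sum_{(j,m)\in I}\xi_{j,m}\Big|-\mu\sqrt{|I|/J}\Big|\le\eta\mu.\tag{6}$$

As $w$ and $|I|$ tend to infinity, each moment of $|I|^{-1/2}\sum_I\xi_{j,m}$ tends to the Gaussian moment. The sum then converges in law, and it has variance one, so its mean absolute value tends to $\sqrt{2/\pi}$. This proves (6) when $w$ and $|I|$ exceed a constant depending on $\eta$. For smaller $|I|$, both terms are $O(1/J)=o(\mu)$.

For a strategy of Bob, put $\hat b(i,j,m)=\mathbb E_y[\xi_{j,m}(y)b_i(y)]$. By (6), for every $i$,

$$\frac1J\sum_{(j,m)\in I}\hat b(i,j,m)\le\mu\big(\sqrt{|I|/J}+\eta\big).\tag{7}$$

The expected payoff is the average of $\hat b(v,m)$ over all slots, where $v$ is the block of the slot and $m$ is Alice's proposal for it. Every block has the same number of slots. Let $\alpha_v\ge\alpha'_v$ be the two largest entries of $\hat b(v,\cdot)$, and let $m_v$ attain $\alpha_v$.

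(a) The payoff is at most the average of $\alpha_v$. Apply (7) with $|I|=J$.

(b) Let $m^*_{i,j}$ be the blocks of a satisfying assignment. Alice reports these, and Bob answers $b_i(y)=\mathrm{sign}\sum_j\xi_{j,m^*_{i,j}}(y)$. Apply (6) with $|I|=J$.

(c) The assignment $(m_v)_v$ violates at least a fraction $\gamma$ of the constraints. So at least a fraction $\gamma/2$ of the constraints are violated by it and yet answered legally. In each of these, some proposal differs from the corresponding $m_v$.

Let $p_v$ be the fraction of slots of $v$ whose proposal differs from $m_v$. The average of $p_v$ is at least $\gamma/6$. With $\gamma'=\gamma/12$, the set $B=\{v:p_v\ge\gamma'\}$ therefore has density at least $\gamma'$. The payoff is at most the average over $v$ of

$$\alpha_v-\gamma'1_B(v)(\alpha_v-\alpha'_v)=(1-2\gamma')\alpha_v+\gamma'\big(\alpha_v+1_B(v)\alpha'_v\big)+\gamma'1_{B^c}(v)\alpha_v.$$

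Let $\vartheta_i$ be the density of $B$ in $\{i\}\times[J]$. For fixed $i$, the three terms on the right involve $J$, $(1+\vartheta_i)J$ and $(1-\vartheta_i)J$ distinct coefficients. Apply (7) to each, and use $\sqrt{1+\vartheta}+\sqrt{1-\vartheta}\le2-\vartheta^2/4$. The payoff is at most

$$\mu\Big(1+\eta-\frac{\gamma'}{4\ell}\sum_i\vartheta_i^2\Big)\le\mu\Big(1+\eta-\frac{\gamma'^3}4\Big)=(1-3\eta)\mu.\qquad∎$$

*Proof of Theorem 5.2.* We first treat $r=2$. Take $\gamma=1/10$ and $\ell=\lfloor\frac14\log_2k\rfloor\ge1$. Let $J$ be the largest multiple of $3$ with $\eta\mu\ge5\epsilon$. Then $J=\Theta(\epsilon^{-2})$, and $J$ exceeds any required constant when $\epsilon_0$ is small. Put $\lambda=20\mu\le1$.

**The equations.** Gallager (1963) proved that $(3,6)$-regular parity-check codes of linear distance exist. In transposed form, this says the following for an absolute $c_0>0$ and every large $D$ divisible by $3$. There is a matrix $A\in\mathbb F_2^{2D\times D}$ with three ones per row and six per column, in which any set of at most $c_0D$ rows is linearly independent.

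We use the system $A\mathbf u=z$ under two distributions.

- In the YES case, $z$ is uniform on the image of $A$.
- In the NO case, $z$ is uniform on $\mathbb F_2^{2D}$.

In both cases, any set of at most $c_0D$ coordinates of $z$ is uniform. The binary entropy of $1/10$ is below $0.47$. So in the NO case, except with probability $2^{D+0.94D-2D}\le0.01$, every assignment violates at least a fraction $\gamma$ of the equations.

**The model.** Let $n$ be a large multiple of $4D|\Omega|$. Half of the variables belong to Alice and are divided equally among the equations $x$. The other half belong to Bob and are divided equally among the elements of $\Omega$.

A state of Alice is a pair $(\mathbf m,\kappa)$ with $\kappa\in[2^\ell]$. A state of Bob is $b\in\{\pm1\}^\ell$. This uses at most $2^{4\ell}\le k$ states, and any further states duplicate existing ones. Let $\zeta_x(\mathbf m)$ be the parity of the three bits that $x$ reads from $\mathbf m$.

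Draw $\kappa_x\in[2^\ell]$ uniformly and independently for each equation, and call $(z_x,\kappa_x)$ its *key*. For each equation $x$ and each variable $y$ of Bob, draw an independent table

$$T_{xy}:\{0,1\}\times[2^\ell]\to\{\pm1\}.$$

Its entries are independent, with mean $\lambda$ at the key of $x$ and mean zero elsewhere. The factor between any copy of $x$ and the variable $y$ is

$$\tfrac12\big[G_{xy}(\mathbf m,b)+T_{xy}(\zeta_x(\mathbf m),\kappa)\big],$$

where $G_{xy}$ uses the element of $\Omega$ assigned to $y$. All other factors vanish. The term $G$ does not depend on $z$.

**The gap.** Say that Alice *names the key* of $x$ if $(\zeta_x(\mathbf m),\kappa)=(z_x,\kappa_x)$. Such an answer is legal. Let $\omega$ be the maximum, over strategies, of the expected payoff plus $\lambda$ times the fraction of keys named.

As $n\to\infty$, the averages of $T_{xy}$ over $y$ converge to their means, simultaneously for the finitely many equations and table entries. These terms do not involve Bob's states. In the limiting bipartite game, variables of the same type may all take the same best response. Hence OPT converges to $\omega/4$ in probability.

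In the YES case, Lemma 5.1(b) gives $\omega\ge\lambda+(1-\eta)\mu$. Now consider the NO case, outside the exceptional event.

- If Alice misses at most a fraction $1/20$ of the keys, part (c) bounds the total by $\lambda+(1-3\eta)\mu$.
- Otherwise, part (a) bounds it by $\frac{19}{20}\lambda+(1+\eta)\mu=\lambda+\eta\mu$, which is smaller.

The two cases are thus separated in OPT by $\eta\mu/2-o(1)>2\epsilon$. For large $n$, an estimator yields a test whose acceptance probabilities in the two cases differ by at least $0.3$.

**Hiding one right-hand side.** Let $P_\zeta$ be the law of $t$ tables of one equation given $z_x=\zeta$, averaged over $\kappa_x$. Relative to uniform tables, the likelihood ratio for a given key is $\prod_{s\le t}(1+\lambda T_s(\zeta,\kappa))$. Under the uniform law, these ratios are independent for distinct keys, with mean $1$ and second moment $(1+\lambda^2)^t$. Take $t=\lfloor c'\ell/\lambda^2\rfloor$ with $c'\le\ln2$. By convexity of the exponential,

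$$\chi^2(P_\zeta\,\|\,\mathrm{Unif})=\frac{(1+\lambda^2)^t-1}{2^\ell}\le\frac{e^{c'\ell}-1}{2^\ell}\le2c'.$$

So $\mathrm{TV}(P_0,P_1)\le\sqrt{2c'}$. Fix $c'$ so that this is at most $c_0/40$. Then $t=\Theta(\ell J)$.

**Simulating an adaptive algorithm.** For each $x$, draw two full sequences of tables, one with the law for $z_x=0$ and one with the law for $z_x=1$. Couple them so that their first $t$ tables agree except with probability $c_0/40$, and call $x$ *bad* if they disagree. Do this independently across equations and independently of $z$.

When the algorithm pairs a copy of $x$ with its $s$-th new variable of Bob, use the $s$-th table of sequence $z_x$. Given the keys, the tables of each equation are i.i.d., so the answers have the correct law. The simulator must read $z_x$ only if $x$ is bad or has been paired with more than $t$ variables.

Suppose the algorithm makes at most $c_0Dt/2$ queries. Then at most $c_0D/2$ equations are of the second kind. The expected number of bad equations is at most $c_0D/20$. So with probability at least $0.9$, independently of $z$, there are at most $c_0D/2$ of them.

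On this event, fix all randomness other than $z$. The simulator is then a decision tree of depth at most $c_0D$ in $z$, and each leaf has the same probability in the two cases. The acceptance probabilities therefore differ by at most $0.1$, a contradiction. Hence

$$Q_2(k,\epsilon)>c_0Dt/2=\Omega(\ell^3J^2)=\Omega(\epsilon^{-4}\log^3k).$$

**Higher order.** On $r$ distinct variables, define the factor as the average of their $\binom r2$ pairwise factors. This changes OPT by $o(1)$ as $n\to\infty$, so the gap remains above $2\epsilon$. One query to the new model is simulated by $\binom r2$ pairwise queries. ∎

*Proof of Corollary 5.4.* Take $\eta$ and $w$ from Lemma 5.1 for half the Gap-ETH gap. Choose $J=\Theta(\epsilon^{-2})$ as above. Given a formula on $D$ variables, where $D$ is large and necessarily divisible by $3$, put $\ell=\lceil\sqrt{D/J}\rceil$. Pad the formula to $\ell^2J\le2D$ variables with triples of new variables, each carrying five copies of one clause. This preserves regularity and satisfiability, and at most halves the gap.

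Polynomials of degree below $w$ over a binary field give $w$-wise independent signs with $|\Omega|\le(J2^{\ell+1})^w$. Restrict Alice to legal answers, and copy questions so that the two sides have equal size. This gives a bipartite model whose optimum is half the value of the game. By Lemma 5.1, the two cases differ in OPT by at least $\eta\mu>2\epsilon$.

For large $D$, the model has size $M=2^{O(\ell)}$ and is built in time $2^{O(\ell)}$, with constants independent of $\epsilon$. The supposed algorithm would decide the formula in time $2^{O(c\ell^2J)}=2^{O(cD)}$. For small $c$, this contradicts Gap-ETH. ∎
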